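# The Costs of Fairness and Privacy Add: Randomized Learning beyond the Gibbs Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurate a randomized classifier can be when it must be fair across $k$ groups and learned under pure $\epsilon$-differential privacy. The benchmark is the best fair Gibbs classifier whose posterior lies within Kullback-Leibler divergence $D$ of a prior. We prove that this benchmark can be matched, in both risk and fairness, within
$$\sqrt{\frac{D+k^6}{m}}+\frac{D+k^6}{\epsilon m}$$
up to logarithmic factors, where $m$ is the effective sample size of the groups. The number of groups therefore adds to the complexity of the model instead of multiplying it. The classifier does not use the sensitive attribute, and the fairness measure need not be convex. For $D\ge k^6$ the rate is minimax optimal up to logarithms, and it is the rate of private learning from $m$ samples with no fairness constraint. We also show that no algorithm which outputs a Gibbs classifier over the given class can reach it: the privacy cost of such an algorithm can be $k$ times larger, and its rate can degrade to a cube root. Our algorithm imitates the statistics of the best Gibbs classifier without identifying its components.

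*Keywords:* Algorithmic Fairness, Differential Privacy, Randomized Classifier, PAC-Bayes, Minimax Rates, Improper Learning

## 1. Introduction

Randomization arises naturally in fair classification, since the most accurate rule that satisfies a set of group constraints is in general a mixture of several classifiers [1, 2]. Such a mixture is the Gibbs Classifier (GC) of the PAC-Bayes theory [3]. Its complexity $D$ is the divergence between a posterior and a prior, and for a finite class $\mathcal H$ one can take $D=\ln|\mathcal H|$.

The cost of Differential Privacy (DP) [4] is well understood when accuracy is the only other goal. For a finite class, one draw from a Boltzmann posterior is $\epsilon$-DP and has excess risk of order $\sqrt{D/n}+D/(\epsilon n)$ on $n$ samples [5, 6].

Oneto, Donini, Pontil and Shawe-Taylor [7] added a fairness penalty to this posterior. For two groups, they bounded the generalization gaps of its risk and of its fairness, and they described a tension between accuracy, fairness and privacy. They left open which randomized method learns fair and private classifiers most effectively. With $k$ groups there is a good reason to expect a real tension. The best fair GC may mix about $k$ classifiers, and each private selection of a classifier costs $D/(\epsilon n)$. This suggests that the two requirements multiply, giving a privacy cost of order $kD/(\epsilon n)$.

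In this paper we show that this intuition is right for GCs and wrong for general Randomized Classifiers (RCs). Our main result (Theorem 3) is an $\epsilon$-DP learner whose privacy cost is proportional to $D+k^6$. It competes with every fair GC of complexity $D$, and its rate is optimal when $D\ge k^6$ (Theorem 4). A learner that outputs a GC cannot avoid the product (Theorem 5).

The closest earlier results with the same benchmark all output mixtures, and concern finite classes. Under approximate DP, Jagielski et al. [8] obtain an in-sample excess error of order $(B/p)\sqrt{kD/(\epsilon n)}$ and a fairness violation of order $1/B+(1/p)\sqrt{kD/(\epsilon n)}$, where $p$ is the smallest group mass and $B$ is a free parameter. Private solvers for games over simplices have a privacy term of order $((D+\ln k)^{3/2}/(\epsilon n))^{1/2}$, also under approximate DP [9]. Under pure DP one can select among sparse mixtures, in the manner of [10], which gives $\min\{kD/(\epsilon m),(D/(\epsilon m))^{1/3}\}$ up to logarithms. Other work treats gradient methods for parametric models [11, 12], two groups under smoothness assumptions [13], or PAC-Bayes fairness bounds without privacy [14]. We know of no earlier bound with the $1/(\epsilon n)$ rate of unconstrained learning in which $D$ is not multiplied by a power of $k$.

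Several of our ingredients are borrowed. That improper outputs can help private learning goes back to [15], and that nonlinear aggregation can save base classifiers was shown for boosting in [16]. We use the principle of multilevel Monte Carlo [17], which [9] employs for the different purpose of debiasing gradients. We also use bit-by-bit rounding [18], a covering argument from the theory of restricted isometries [19, 20], scores that measure the distance to failure [21, 22], and rejection sampling from a prior [23]. The new steps are the multilevel imitation of a mixture, its implementation under pure DP through Helly's theorem, and its conversion into a valid classifier.

Section 2 fixes the notation, Section 3 presents the results, and Section 4 discusses their limits. Appendix A recalls the known tools, and Appendix B contains the proofs.

## 2. Preliminaries

Let $d=(z_1,\dots,z_n)$ be a dataset of points $z_i=(x_i,s_i,y_i)\in\mathcal Z=\mathcal X\times\mathcal S\times\{-1,+1\}$, where $s_i$ is the sensitive attribute. In statistical statements the points are independent copies of a random variable $Z=(X,S,Y)$. We write $\mathrm{ham}(d,d')$ for the number of positions in which two datasets differ. All functions are assumed measurable.

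An algorithm $\mathscr A$ is $(\epsilon,\delta_0)$-DP if
$$\mathbb P\{\mathscr A(d)\in E\}\le e^\epsilon\,\mathbb P\{\mathscr A(d')\in E\}+\delta_0$$
for all events $E$ whenever $\mathrm{ham}(d,d')=1$. It is $\epsilon$-DP if $\delta_0=0$. We assume $0<\epsilon\le1$. The output of our algorithms is the full description of a classifier.

A Deterministic Classifier (DC) is a map $h:\mathcal X\to\{-1,+1\}$. An RC is a map $f:\mathcal X\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. Its risk is $R(f)=(1-\mathbb E[Yf(X)])/2$. A posterior $\mathtt Q$ over a class $\mathcal H$ of DCs defines the GC $G_{\mathtt Q}=\mathbb E_{h\sim\mathtt Q}\,h$. Given a prior $\mathtt P$ and $D\ge0$, let
$$\mathcal K_D=\{G_{\mathtt Q}:\mathtt{KL}[\mathtt Q\|\mathtt P]\le D\}.$$
For a finite class we use the uniform prior and $D=\ln|\mathcal H|$, so that $\mathcal K_D=\mathrm{conv}\,\mathcal H$.

Fairness is measured on events $A_1,\dots,A_k\subseteq\mathcal Z$, each of probability at least a known $p>0$. Let $\rho_g(f)=\mathbb E[f(X)\mid Z\in A_g]$. The unfairness of $f$ is $F(f)=\Gamma(\rho_1(f),\dots,\rho_k(f))$, for a known $\Gamma:\mathbb R^k\to\mathbb R$. We consider two regimes, each with an effective sample size $m\le n$.

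* **(W)** $\Gamma$ is 1-Lipschitz for the norm $\max_g|u_g|$, the events may overlap, and $m=np$.
* **(A)** $\Gamma$ is 1-Lipschitz for the norm $\frac1k\sum_g|u_g|$, the events are disjoint, and $m=nkp$.

Equal Opportunity (EOp) uses $A_g=\{s=g,\,y=+1\}$. Equalized odds and demographic parity use the analogous events. With $\bar\rho=\frac1k\sum_g\rho_g$, the worst gap and the average gap are
$$F_W=\frac12\max_{g,g'}|\rho_g-\rho_{g'}|,\qquad F_A=\frac1{2k}\sum_g|\rho_g-\bar\rho|.$$
They belong to regimes (W) and (A) respectively. The second is the measure used in [7].

Fix a tolerance $\Delta$ such that some $G\in\mathcal K_D$ has $F(G)\le\Delta$. We call an RC $f$ *$\alpha$-optimal* if
$$F(f)\le\Delta+\alpha\quad\text{and}\quad R(f)\le\inf\{R(G):G\in\mathcal K_D,\ F(G)\le\Delta\}+\alpha .$$

Finally, fix $\delta\in(0,1/2]$. "With high probability" (w.h.p.) means with probability at least $1-\delta$. We write $a\lesssim b$ if $a\le(\ln(4nk/\delta))^C\,b$ for an absolute constant $C$. The letter $c$ denotes a positive absolute constant in lower bounds.

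## 3. Fair and Private Learning beyond the Gibbs Classifier

We first show that the empirical statistics of any GC can be reproduced privately. We then derive the learning guarantee and its optimality, and finally the limits of GCs. Table 1 summarizes the results.

Table 1: Summary of Section 3. Lower bounds are understood up to a minimum with a constant.

| Task | Output | Privacy | Privacy term of the error | Theorem |
|---|---|---|---|---|
| Imitation | RC | $\epsilon$ | $\lesssim (D+k^6)/(\epsilon n)$ | 1 |
| Imitation, maximum norm | RC | $(\epsilon,\delta_0)$ | $\lesssim\sqrt{\ln(1/\delta_0)}\,(D+k^2)/(\epsilon n)$ | 2 |
| Fair learning | RC | $\epsilon$ | $\lesssim(D+k^6)/(\epsilon m)$ | 3 |
| Fair learning | RC | $\epsilon$ | $\ge cD/(\epsilon m)$ | 4 |
| Fair learning | GC | $\epsilon$ | $\ge c\min\{kD/(\epsilon m),(D/(\epsilon m))^{1/3}\}$ | 5 |

### *3.1. Private Imitation of a Gibbs Classifier*

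Let $\|\cdot\|$ be an absolute norm on $\mathbb R^k$, meaning that $\|u\|\le\|u'\|$ whenever $|u_g|\le|u'_g|$ for all $g$. Let $v:\mathcal Z\to\mathbb R^k$ be a known weight function with $\|v(z)\|\le1$. The empirical statistics of $f:\mathcal X\to\mathbb R$ are
$$\Phi_d(f)=\frac1n\sum_{i=1}^nf(x_i)\,v(z_i).$$

**Theorem 1.** *For every $b\in\mathbb R^k$ and $\eta\ge0$ there is an $\epsilon$-DP algorithm which returns an RC $f$ with the following property. On every dataset with $\mathrm{dist}(b,\Phi_d(\mathcal K_D))\le\eta$, w.h.p.*
$$\|\Phi_d(f)-b\|\lesssim\eta+\frac{D+k^6}{\epsilon n}.\tag{1}$$

The proof is in Appendix B.1, and its plan is the following. By Carathéodory's theorem, $b$ is essentially a weighted average of the statistics of $k+1$ DCs. Rounding the weights at random, one binary digit at a time, writes $b$ as a sum of corrections. The correction at level $l$ is $2^{-l}$ times a randomly signed sum of $T\le2^l$ terms. Because the signs are random, only the Euclidean norm of the $T$ errors matters. We make this norm of order $TD/(\epsilon n)$, and the weight $2^{-l}$ then cancels the factor $T$.

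The same DC is imitated by different functions at different levels, so the outcome is not a mixture, and a further step is needed to keep it in $[-1,1]$. The Euclidean guarantee is the difficult step under pure DP, and it is the source of the exponent 6. Under approximate DP it follows from composition.

**Theorem 2.** *Let $\|\cdot\|$ be the maximum norm and $\delta_0\in(0,1/2]$. Then Theorem 1 holds for an $(\epsilon,\delta_0)$-DP algorithm with the right side of* (1) *replaced by $\eta+\sqrt{\ln(1/\delta_0)}\,(D+k^2)/(\epsilon n)$.*

The proof is in Appendix B.2.

### *3.2. Optimal Fair and Private Randomized Classifiers*

Choosing the target $b$ privately, and using the fact that DP implies generalization, we obtain our main result.

**Theorem 3.** *In both regimes there is an $\epsilon$-DP algorithm which, under every distribution satisfying the assumptions of Section 2, returns w.h.p. an $\alpha$-optimal RC with*
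$$\alpha\lesssim\sqrt{\frac{D+k^6}{m}}+\frac{D+k^6}{\epsilon m}.\tag{2}$$

The proof is in Appendix B.3.

Note that the theorem requires neither strict feasibility of the constraint nor a bound on a Lagrange multiplier. In particular it allows $\Delta=0$. The RC is a function of $x$ alone. For the average gap with events of probability of order $1/k$, the effective size $m$ is of order $n$. When $D\ge k^6$, Eq. (2) is then the rate of unconstrained private learning on the whole sample.

The next result shows that the dependence on $D$, $m$ and $\epsilon$ cannot be improved.

**Theorem 4.** *Consider EOp with $k\ge2$ groups and $kp\le1/4$, measured by $F_W$ or, for even $k$, by $F_A$. For every integer $V\ge32$ there is a class of $2^V$ DCs with the following property. If, for every $\Delta$, some $\epsilon$-DP algorithm returns an $\alpha$-optimal RC with probability at least $1/2$ under all admissible distributions, then*
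$$\alpha\ge c\min\Big\{1,\ \sqrt{\frac Dm}+\frac D{\epsilon m}\Big\},\qquad D=V\ln2 .$$

The proof, a standard packing argument, is in Appendix B.4.

### *3.3. The Limits of Gibbs Classifiers*

Theorem 3 is impossible for an algorithm that publishes a posterior over $\mathcal H$. This includes algorithms that publish a single draw, as in [7].

**Theorem 5.** *Consider EOp with an even number $k\ge128$ of groups, measured by $F_A$, with $\Delta=0$ and $p=1/(2k)$, so that $m=n/2$. Let $\mathcal H$ consist of the coordinate functions on $\{-1,+1\}^N$, where $D=\ln N\ge\max\{64,2\ln k\}$. If an $\epsilon$-DP algorithm returns a posterior $\mathtt Q$ over $\mathcal H$ such that $G_{\mathtt Q}$ is $\alpha$-optimal with probability at least $1/2$ under all admissible distributions, then*
$$\alpha\ge c\min\Big\{1,\ \frac{kD}{\epsilon m},\ \Big(\frac D{\epsilon m}\Big)^{1/3}\Big\}.$$

The proof is in Appendix B.5.

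To compare the two rates, take $D=k^6$ and $\epsilon m=k^{3/2}D$. Every learner that outputs a GC has $\alpha\ge ck^{-1/2}$. For $\epsilon=1$ this is the rate $(D/m)^{1/3}$, whereas Theorem 3 gives $(D/m)^{1/2}$. For $\epsilon=k^{-3/2}$, Theorem 3 gives $\alpha\lesssim k^{-3/2}$, which is better by the full factor $k$.

## 4. Discussion and Conclusions

We determined, up to logarithmic factors, the minimax rate of fair and private learning whenever the complexity of the model exceeds a fixed power of the number of groups. In this regime the three goals are compatible at the usual private rate for the effective sample size. The additional tension suffered by GCs comes from the form of their output, since an RC can reproduce the group statistics of a mixture while revealing much less about its components.

Two limitations remain. First, we do not claim that the term $k^6$ is optimal. For $D$ below about $k^5$, selection among sparse mixtures gives a better bound, and it is open whether $D+k$ is attainable. Second, our algorithms establish statistical possibility only. They search over very large sets and carry a high power of the logarithm, so an efficient version would need further ideas.

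## Appendix A. State-of-the-art results

A score has sensitivity $\varsigma$ if it changes by at most $\varsigma$ when one point of $d$ is replaced.

**Theorem 6** ([5]; [4, Sections 3.4–3.6]). *Consider $N$ candidates with scores $S_1(d),\dots,S_N(d)$ of sensitivity $\varsigma$.*

*(a) (Exponential mechanism.) An $\epsilon$-DP algorithm returns $i$ such that w.h.p. $S_i(d)\le\min_jS_j(d)+2\varsigma\ln(N/\delta)/\epsilon$.*

*(b) (Sparse vector.) Given a threshold $t$, an $\epsilon$-DP algorithm has the following property. If $S_{i^*}(d)\le t$, then w.h.p. it returns $i\le i^*$ with $S_i(d)\le t+O(\varsigma\ln(2N/\delta)/\epsilon)$.*

*(c) (Composition.) Privacy parameters add under adaptive composition. Moreover, for $\delta_0\le1/2$, the composition of $T$ algorithms that are $\epsilon/\sqrt{8T\ln(1/\delta_0)}$-DP is $(\epsilon,\delta_0)$-DP.*

The next two facts are standard. We include their short proofs to fix the forms we need.

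**Theorem 7** (cf. [24]). *If an $\epsilon$-DP algorithm, run on independent copies of $Z$, returns $q:\mathcal Z\to[-1,1]$, then w.h.p.*
$$\Big|\frac1n\sum_iq(z_i)-\mathbb E_Zq(Z)\Big|\le7\epsilon\,\mathbb E_Z|q(Z)|+\frac{2\ln(4/\delta)}{\epsilon n}.$$

*Proof.* First let $q\ge0$, with population mean $\mu$. By Bayes' rule, given $q$ and $z_1,\dots,z_{i-1}$, the law of $z_i$ has density in $[e^{-\epsilon},e^{\epsilon}]$ with respect to the law of $Z$. The conditional means of $e^{\epsilon q(z_i)}$ and $e^{-\epsilon q(z_i)}$ are therefore at most $\exp(\epsilon e^{2\epsilon}\mu)$ and $\exp(-\epsilon e^{-2\epsilon}\mu)$. Since $|e^{\pm2\epsilon}-1|\le7\epsilon$, Markov's inequality bounds the deviation by $7\epsilon\mu+\ln(4/\delta)/(\epsilon n)$ with probability $1-\delta/2$. Apply this to the positive and negative parts of $q$. □

**Theorem 8** (cf. [25, 26]). *Let $\{P_\theta\}$ be a finite family of distributions, and let each output be acceptable for at most a fraction $e^{-\kappa}$ of the indices $\theta$, where $\kappa\ge4$. Suppose an $\epsilon$-DP algorithm gives an acceptable output with probability at least $1/2$ under every $P_\theta$. If $\mathrm{TV}(P_\theta,P_0)\le t_1$ and $\mathtt{KL}[P_\theta\|P_0]\le t_2$ for some $P_0$ and all $\theta$, then $\epsilon nt_1\ge\kappa/8$ and $nt_2\ge\kappa/4$.*

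*Proof.* Samples from $P_\theta$ and $P_0$ can be coupled to differ in at most $4nt_1$ positions with probability at least $3/4$. Under $P_0$ the output is therefore acceptable for $\theta$ with probability at least $e^{-4\epsilon nt_1}/4$. Averaging over $\theta$ gives $4\epsilon nt_1\ge\kappa-\ln4$. Fano's inequality gives $1/2\le(nt_2+\ln2)/\kappa$. □

## Appendix B. Proofs

### *Appendix B.1. Proof of Theorem 1*

We use three conventions.

* Each algorithm below makes $\lesssim1$ calls to private subroutines. We divide $\epsilon$ and $\delta$ evenly among them, which affects only logarithmic factors.
* Every error bound is an explicit function of public parameters, so it can be passed to a later call as its parameter $\eta$.
* Hypotheses on $d$ are used only for accuracy. Privacy holds on all datasets, and an algorithm with an empty candidate set returns a default value.

For $W:\mathcal X\to\mathbb R^T$, let $\Phi_d(W)$ be the $k\times T$ matrix whose columns are the statistics of the coordinates of $W$. For a matrix $E$ with rows $E_1,\dots,E_k$, define the norm
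$$\|E\|_\star=\big\|(\|E_1\|_2,\dots,\|E_k\|_2)\big\| .$$
Distances between matrices refer to this norm. It is at most the sum of the norms of the columns.

Let $\mathcal N$ be a $1/n$-net of the unit ball of $\|\cdot\|$, with $\ln|\mathcal N|\lesssim k$. If $\mathcal F$ is any class of RCs, then $\mathrm{dist}(b,\Phi_d(\mathcal F))$ has sensitivity $2/n$. Throughout, $\mathcal G$ is a finite class of DCs.

#### Step 1: splitting a target

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_N$ be classes of RCs, and let $\Omega$ be a finite set of nonnegative vectors with sum at most one. Suppose $\mathrm{dist}(b,\sum_jq_j\Phi_d(\mathcal F_j))\le\eta$ for some $q\in\Omega$. An $\epsilon$-DP algorithm finds $q\in\Omega$ and $b_1,\dots,b_N$ such that w.h.p.*
$$\Big\|b-\sum_jq_jb_j\Big\|\le\eta+\frac2n,\qquad\max_j\mathrm{dist}(b_j,\Phi_d(\mathcal F_j))\lesssim\frac{Nk+\ln|\Omega|}{\epsilon n}.$$

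*Proof.* The candidates are the elements of $\Omega\times\mathcal N^N$ that satisfy the first inequality, which does not involve $d$. The score is the left side of the second inequality. Some candidate has score at most $1/n$, so Theorem 6(a) gives the claim. □

#### Step 2: imitating $T$ classifiers in Euclidean norm

In this step $1\le T\le k+1$. The first lemma says that one small set of coordinates predicts every linear functional of the data. Its proof adapts the Maurey covering argument of [19, 20].

**Lemma 2.** *There is $\Lambda$, depending only on $n$ and $T$, with $1\le\Lambda\lesssim1$ and the following property. Let $\mathcal D\subseteq[-1,1]^T$ have at most $n$ points and let $t\le T$ be a positive integer. There is a set $I$ of at most $t$ coordinates such that, for every $a$ with $\|a\|_2\le1$, some $a'$ supported on $I$ satisfies*
$$|\langle a-a',u\rangle|\le\Lambda\sqrt{T/t}\qquad\text{for all }u\in\mathcal D .$$

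*Proof.* Let $\mathcal B=\mathrm{conv}(\mathcal D\cup-\mathcal D)$ and $K_0=\lceil\log_2(2T)\rceil$. Consider the scales $r\in\{2^{-1},\dots,2^{-K_0}\}$ and put $m_r=\lceil8r^{-2}\ln(4T)\rceil$.

By Hoeffding's inequality and a union bound, every $u\in\mathcal B$ is within $r/2$, in maximum norm, of an average $u'$ of $m_r$ points of $\mathcal D\cup-\mathcal D$. The set $\{i:|u'_i|>r/2\}$ contains $\{i:|u_i|>r\}$ and is contained in the support of $u$. There are at most $(2n)^{m_r}$ such sets at scale $r$.

Let $I$ consist of $t$ independent uniform coordinates. It misses a given set of size $\ell$ with probability at most $e^{-t\ell/T}$. By a union bound, some choice of $I$ meets, at every scale $r$, each of the above sets whose size exceeds
$$\ell_r=\frac Tt\big(m_r\ln(2n)+\ln(2K_0)\big).$$
If $u\in\mathcal B$ vanishes on $I$, it therefore has at most $\ell_r$ coordinates of modulus greater than $r$. Hence
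$$\|u\|_2^2\le T4^{-K_0}+\sum_r4r^2\ell_r\le\Lambda^2\,T/t$$
for a suitable $\Lambda\lesssim1$.

The maximum of $\langle a,u\rangle$ over $\{u\in\mathcal B:u_I=0\}$ is thus at most $\Lambda\sqrt{T/t}$. Linear programming duality gives multipliers $a'$, supported on $I$, with $\langle a-a',u\rangle\le\Lambda\sqrt{T/t}$ on all of $\mathcal B$. The claim follows because $\mathcal B$ is symmetric. □

Set
$$J=\lceil\log_2T\rceil,\qquad\Lambda_j=\Lambda\sqrt{T2^{-j}},\qquad N_0=k(JkT+1).$$
Fix a total order on $\{-1,0,1\}^T$ in which $0$ comes first. A *slab* is a set of the form $\{u:|\langle a,u\rangle|\le t\}$.

For $0\le j\le J$, a *decoder of level $j$* is a map $U:\{-1,+1\}^{2^{j+1}}\to[-2,2]^T$ specified by at most $3N_0+T$ slabs in $\mathbb R^{2^{j+1}+2T}$. On input $\xi$, it finds the lexicographically first pair $(\zeta,\zeta')$ of points of $\{-1,0,1\}^T$ such that $(\xi,\zeta,\zeta')$ lies in all the slabs, and it returns $\zeta-\zeta'$. If there is no such pair, it returns $0$.

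Let $\mathcal U_j$ be the set of these maps. The triples $(\xi,\zeta,\zeta')$ form a set of at most $3^{6T}$ points in dimension at most $6T$. By Sauer's lemma for halfspaces, slabs have $e^{O(T^2)}$ distinct traces on this set. Therefore
$$\ln|\mathcal U_j|=O\big((N_0+T)T^2\big)\lesssim k^5.\tag{3}$$

We regard a tuple $w\in\mathcal G^T$ as a map $\mathcal X\to\{-1,+1\}^T$.

**Lemma 3.** *For every $d$ and $w\in\mathcal G^T$ there are tuples $o_j\in\mathcal G^{2^{j+1}}$, $0\le j\le J$, with the following property. For every set $\mathcal A$ of at most $N_0$ vectors in the Euclidean unit ball, there are decoders $U_j\in\mathcal U_j$ such that*
$$\sum_{j=0}^JU_j(o_j(x_i))=w(x_i)\qquad\text{for }i=1,\dots,n,\tag{4}$$
$$|\langle a,U_j(\xi)\rangle|\le4\Lambda_{j-1}\qquad\text{for all }j,\ a\in\mathcal A\text{ and all inputs }\xi.\tag{5}$$

*Proof.* For $0\le j<J$, apply Lemma 2 to $\mathcal D=\{w(x_1),\dots,w(x_n)\}$ with $t=2^j$. This gives sets $I_j$, and a vector $a^{(j)}$ supported on $I_j$ for each $a$. Put $I_{-1}=\emptyset$, $a^{(-1)}=0$ and $I_J=\{1,\dots,T\}$. Let $o_j$ list the components of $w$ indexed by $I_j\cup I_{j-1}$, padded arbitrarily. These tuples do not depend on $\mathcal A$.

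For $-1\le j<J$, call $\zeta\in\{-1,0,1\}^T$ *$j$-consistent* with $u\in\{-1,+1\}^T$ if
$$|\langle a,\zeta\rangle-\langle a^{(j)},u\rangle|\le\Lambda_j\qquad\text{for all }a\in\mathcal A .$$
Call it $J$-consistent if $\zeta=u$. In both cases the condition involves only the coordinates of $u$ in $I_j$.

The input of $U_j$ supplies the coordinates of $u$ in $I_j\cup I_{j-1}$. Define $U_j$ by three requirements:

1. $\zeta$ is $j$-consistent;
2. $\zeta'$ is $(j-1)$-consistent;
3. $|\langle a,\zeta-\zeta'\rangle|\le4\Lambda_{j-1}$ for all $a\in\mathcal A$.

They use at most $3N_0+T$ slabs, and the third gives (5).

Now let $u=w(x_i)$. Then $u$ is $j$-consistent with itself for every $j$, and every $j$-consistent $\zeta$ has $|\langle a,\zeta-u\rangle|\le2\Lambda_j$. So the first two requirements imply the third. Hence $U_j(o_j(x_i))=\zeta_j-\zeta_{j-1}$, where $\zeta_j$ is the first $j$-consistent point. Since $\zeta_J=u$ and $\zeta_{-1}=0$, the sum telescopes to (4). □

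The decoders of Lemma 3 are insensitive only in $N_0$ prescribed directions. Helly's theorem turns this into robustness against all perturbations of the dataset. For $o\in\mathcal G^{2^{j+1}}$, define the polytope
$$\mathcal R_j(o,d)=\mathrm{conv}\{\Phi_d(U\circ o):U\in\mathcal U_j\}.$$

**Lemma 4.** *Let $d$, $w$ and $o_j$ be as in Lemma 3. Let $r_0,\dots,r_J$ be positive integers and $\tau_j=8\Lambda_{j-1}r_j/n$. There are matrices $\psi_0,\dots,\psi_J$ with $\sum_j\psi_j=\Phi_d(w)$ such that*
$$\mathrm{dist}(\psi_j,\mathcal R_j(o_j,d'))\le\tau_j\qquad\text{for all }j\text{ and all }d'\text{ with }\mathrm{ham}(d,d')\le r_j.\tag{6}$$

*Proof.* The tuples $(\psi_j)$ with the prescribed sum form an affine space of dimension $JkT$. Each pair $(j,d')$ in (6) defines a closed convex subset of it, and the subsets with $d'=d$ have a bounded intersection. By Helly's theorem and compactness, it suffices to satisfy any $JkT+1$ constraints. Denote them by $(j_l,d_l)$.

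Let $\mathcal E$ be the convex hull of the finitely many tuples of decoders that satisfy (4). Every $U=(U_0,\dots,U_J)\in\mathcal E$ also satisfies (4). Define
$$E_l(U)=\Phi_d(U_{j_l}\circ o_{j_l})-\Phi_{d_l}(U_{j_l}\circ o_{j_l}),$$
and let $E_{l,g}(U)$ be its row $g$. Let
$$\mu_{l,g}=\frac1n\sum_i\big(|v_g(z_i)|+|v_g(z_i')|\big),$$
where the sum runs over the positions at which the point $z_i$ of $d$ differs from the point $z'_i$ of $d_l$. Since the norm is absolute, $\|(\mu_{l,g})_g\|\le2r_{j_l}/n$.

We claim that some $U\in\mathcal E$ satisfies
$$\|E_{l,g}(U)\|_2\le4\Lambda_{j_l-1}\,\mu_{l,g}\qquad\text{for all }l,g.\tag{7}$$
Otherwise the compact convex set $\{(E_{l,g}(U))_{l,g}:U\in\mathcal E\}$ is strictly separated from a product of Euclidean balls. That is, there are vectors $a_{l,g}$ with
$$\sum_{l,g}\langle a_{l,g},E_{l,g}(U)\rangle>\sum_{l,g}4\Lambda_{j_l-1}\,\mu_{l,g}\|a_{l,g}\|_2\qquad\text{for all }U\in\mathcal E .$$
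There are at most $N_0$ such vectors. Apply Lemma 3 to the nonzero ones, normalized. By (5), the resulting $U\in\mathcal E$ satisfies the reverse inequality term by term. This contradiction proves (7).

For $U$ as in (7), put $\psi_j=\Phi_d(U_j\circ o_j)$. These matrices sum to $\Phi_d(w)$ by (4). Moreover $\psi_{j_l}-E_l(U)\in\mathcal R_{j_l}(o_{j_l},d_l)$ and $\|E_l(U)\|_\star\le\tau_{j_l}$, so the chosen constraints hold. □

**Lemma 5.** *Given $\phi\in\mathbb R^{k\times T}$ and $\eta\ge0$, an $\epsilon$-DP algorithm returns a class $\mathcal V$ of maps $\mathcal X\to[-2(J+1),2(J+1)]^T$ with $\ln|\mathcal V|\lesssim k^5$ and the following property. If $\|\Phi_d(w)-\phi\|_\star\le\eta$ for some $w\in\mathcal G^T$, then w.h.p.*
$$\mathrm{dist}(\phi,\Phi_d(\mathrm{conv}\,\mathcal V))\lesssim\eta+\frac{T(\ln|\mathcal G|+k^2)}{\epsilon n}.$$

*Proof.* The radii $r_j$ are fixed below, and $\tau_j$ is as in Lemma 4. Define
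$$\mathrm{depth}_j(o,\psi;d)=\min\Big(\{r_j\}\cup\{\mathrm{ham}(d,d'):\mathrm{dist}(\psi,\mathcal R_j(o,d'))>2\tau_j\}\Big).$$
This quantity has sensitivity one. If it is positive, then $\mathrm{dist}(\psi,\mathcal R_j(o,d))\le2\tau_j$.

Let $\mathcal N_j$ be a $\tau_j$-net of the $\|\cdot\|_\star$-ball of radius $2\sqrt T+\tau_j$. Since $\tau_j\ge8/n$, we can take $|\mathcal N_j|\le(3+n\sqrt T)^{kT}$, whatever the value of $r_j$.

The algorithm first selects $(\psi_j)\in\prod_j\mathcal N_j$, among the tuples with $\|\sum_j\psi_j-\phi\|_\star\le\eta+\sum_j\tau_j$, using the score
$$\max_j\Big(r_j-\max_{o}\mathrm{depth}_j(o,\psi_j;d)\Big).$$
The matrices of Lemma 4 lie in the above balls, and rounding them to the nets gives a candidate of score zero. By Theorem 6(a), the selected score is at most some $e\lesssim kT/\epsilon$.

Next, for each $j$, the algorithm selects $o_j\in\mathcal G^{2^{j+1}}$ using the score $-\mathrm{depth}_j(o,\psi_j;d)$. This loses at most some $e_j\lesssim(2^j\ln|\mathcal G|+1)/\epsilon$.

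The bounds $e$ and $e_j$ do not depend on the radii, so we may set $r_j=\lceil e+e_j\rceil+1$. Every selected depth is then positive. The algorithm returns
$$\mathcal V=\Big\{\sum_jU_j\circ o_j:U_j\in\mathcal U_j\Big\},$$
whose size is bounded by (3). Since $\Phi_d(\mathrm{conv}\,\mathcal V)=\sum_j\mathcal R_j(o_j,d)$, its distance from $\phi$ is at most $\eta+3\sum_j\tau_j$. Finally,
$$\sum_j\tau_j\lesssim\sum_{j=0}^J\sqrt{T2^{-j}}\;\frac{kT+2^j\ln|\mathcal G|}{\epsilon n}\lesssim\frac{T(k\sqrt T+\ln|\mathcal G|)}{\epsilon n}.\qquad\square$$

#### Step 3: multilevel imitation of a mixture

**Lemma 6.** *There is $B$, depending only on $n$ and $k$, with $1\le B\lesssim1$ and the following property. Given $b$ and $\eta$, an $\epsilon$-DP algorithm returns $u:\mathcal X\to[-B,B]$ such that, if $\mathrm{dist}(b,\Phi_d(\mathrm{conv}\,\mathcal G))\le\eta$, then w.h.p.*
$$\|\Phi_d(u)-b\|\lesssim\eta+\frac{\ln|\mathcal G|+k^6}{\epsilon n}.\tag{8}$$

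*Proof.* Let $L=\lceil\log_2(n(k+1))\rceil$, and let $\Omega$ be the set of probability vectors in $\mathbb R^{k+1}$ whose entries are multiples of $2^{-L}$. Every probability vector is within $1/n$ of $\Omega$ in $\ell_1$ norm. By Carathéodory's theorem, Lemma 1 applies with $\mathcal F_1=\dots=\mathcal F_{k+1}=\mathcal G$ and tolerance $\eta+1/n$. It gives $q\in\Omega$ and $\phi_1,\dots,\phi_{k+1}$ with
$$\Big\|b-\sum_iq_i\phi_i\Big\|\le\eta+\frac3n,\qquad\mathrm{dist}(\phi_i,\Phi_d(\mathcal G))\le\eta'\lesssim\frac{k^2}{\epsilon n}.$$

Put $q^{(L)}=q$. For $l=L,\dots,0$ do the following.

1. Let $O_l=\{i:2^lq^{(l)}_i\text{ is odd}\}$, and let $\phi^{(l)}$ be the matrix with columns $\phi_i$, $i\in O_l$.
2. Run Lemma 5 on $\phi^{(l)}$ with tolerance $|O_l|\eta'$, obtaining a class $\mathcal V_l$.
3. If $l\ge1$, split $O_l$ into pairs. Give the two indices of each pair opposite signs, using a fresh fair coin for each pair. Call the sign vector $\sigma_l$, extended by zero outside $O_l$ when needed, and put $q^{(l-1)}=q^{(l)}-2^{-l}\sigma_l$.

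An empty $O_l$ contributes nothing. By induction, $q^{(l)}$ is a probability vector whose entries are multiples of $2^{-l}$. Hence $|O_l|\le2^l$, and $|O_l|$ is even for $l\ge1$. The set $O_0$ is a singleton, and we give it the sign $\sigma_0=+1$. Then $q=\sum_l2^{-l}\sigma_l$, so
$$\sum_iq_i\phi_i=\sum_l2^{-l}\phi^{(l)}\sigma_l.\tag{9}$$

Consider the public class
$$\mathcal W=\Big\{\sum_l2^{-l}\langle\sigma_l,V_l\rangle:V_l\in\mathcal V_l\Big\}.$$
It has $\ln|\mathcal W|\lesssim k^5$, and its elements are bounded by $B=2(L+1)(\lceil\log_2(k+1)\rceil+1)$.

For the analysis, choose $\bar V_l\in\mathrm{conv}\,\mathcal V_l$ to minimize the norm of $E^{(l)}=\Phi_d(\bar V_l)-\phi^{(l)}$. This choice can be made before $\sigma_l$ is drawn. Lemma 5 gives
$$\|E^{(l)}\|_\star\lesssim\frac{2^l(\ln|\mathcal G|+k^2)}{\epsilon n}.$$
For $l\ge1$ and each row $g$, the product $\langle E^{(l)}_g,\sigma_l\rangle$ is a Rademacher sum whose squared coefficients total at most $2\|E_g^{(l)}\|_2^2$. By Hoeffding's inequality, w.h.p. $|\langle E_g^{(l)},\sigma_l\rangle|\lesssim\|E_g^{(l)}\|_2$ for all $l$ and $g$, the case $l=0$ being trivial. Since the norm is absolute, $\|E^{(l)}\sigma_l\|\lesssim\|E^{(l)}\|_\star$.

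The function $\sum_l2^{-l}\langle\sigma_l,\bar V_l\rangle$ lies in $\mathrm{conv}\,\mathcal W$. So (9) gives
$$\mathrm{dist}(b,\Phi_d(\mathrm{conv}\,\mathcal W))\le\eta+\frac3n+\sum_l2^{-l}\|E^{(l)}\sigma_l\|\lesssim\eta+\frac{\ln|\mathcal G|+k^2}{\epsilon n}.$$

Finally, select $u$ among the combinations of $k+1$ elements of $\mathcal W$ with weights in $\Omega$, using the score $\|\Phi_d(u)-b\|$. By Carathéodory's theorem, the best score exceeds the last distance by at most $B/n$. The sensitivity is $2B/n$, and the logarithm of the number of candidates is $\lesssim k^6$. Theorem 6(a) gives (8). □

#### Step 4: returning to the range $[-1,1]$

Where a mixture is at distance about $2^{-j}$ from $\pm1$, about $2^j$ draws locate it accurately enough to leave room for a correction from Lemma 6. This region receives weight $2^{-j}$, which cancels the cost of the draws.

**Lemma 7.** *Lemma 6 holds with an RC $f:\mathcal X\to[-1,1]$ in place of $u$.*

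*Proof.* Let
$$\lambda=\frac1{60B},\qquad K=\lceil\log_2(2n)\rceil,\qquad M=\lceil8\lambda^{-2}\ln(4nK)\rceil\lesssim1 .$$
For $1\le j\le K$, let $\mathcal M_j$ be the set of averages of $M2^j$ elements of $\mathcal G$. We set $\mathrm{sign}(0)=1$.

*The layers.* Given $\omega=(\bar h_1,\dots,\bar h_j)\in\mathcal M_1\times\dots\times\mathcal M_j$, say that $x$ *stops at $i$* if $i$ is the first index with $2^i(1-|\bar h_i(x)|)\ge4/3$. Let $\chi_\omega(x)$ be the indicator that $x$ stops at $j$. Define
$$c_\omega(x)=\begin{cases}0&\text{if }x\text{ stops before }j,\\ 2^j\bar h_j(x)-(2^j-2)\,\mathrm{sign}\,\bar h_j(x),\text{ clipped to }[-0.9,0.9],&\text{if }x\text{ stops at }j,\\ \mathrm{sign}\,\bar h_j(x)&\text{otherwise.}\end{cases}$$
Define also
$$\mathcal G_\omega=\{\mathrm{sign}(\bar h'-\bar h_j-t):\bar h'\in\mathcal M_j,\ t\in\mathbb R\},\qquad\mathcal F_j=\bigcup_\omega\{c_\omega+6\lambda\chi_\omega u:u\in\mathrm{conv}\,\mathcal G_\omega\}.$$
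The function $\bar h'-\bar h_j$ takes at most $2M2^j+1$ values. So both $\ln|\mathcal G_\omega|$ and the logarithm of the number of tuples $\omega$ are $\lesssim2^j\ln|\mathcal G|+1$. Since $6\lambda B=0.1$,
$$c_\omega+6\lambda\chi_\omega u\ \text{ is an RC whenever }|u|\le B.\tag{10}$$

*Decomposition of a mixture.* We claim that for every $f^*\in\mathrm{conv}\,\mathcal G$ there are $f^*_j\in\mathcal F_j$ with
$$\Big|f^*(x_i)-\sum_{j=1}^K2^{-j}f^*_j(x_i)\Big|\le\frac1n\qquad\text{for }i=1,\dots,n.\tag{11}$$
Put $\nu(x)=1-|f^*(x)|$. A draw from the mixture $f^*$ has variance at most $2\nu(x)$ at $x$. By Bernstein's inequality, an average $\bar h$ of $M2^j$ independent draws satisfies
$$|\bar h(x)-f^*(x)|\le\lambda\max\{\nu(x),2^{-j}\}\tag{12}$$
except with probability at most $2e^{-M\lambda^2/8}\le1/(2nK)$. We can therefore fix $\bar h_1,\dots,\bar h_K$ satisfying (12) at all data points. Let $\omega_j=(\bar h_1,\dots,\bar h_j)$.

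Let $u_j=\mathbb E\,\mathrm{sign}(\bar h'-\bar h_j-t)\in\mathrm{conv}\,\mathcal G_{\omega_j}$, where $\bar h'$ is a fresh average of $M2^j$ draws and $t$ is uniform on $[-6\lambda2^{-j},6\lambda2^{-j}]$. Then $6\lambda2^{-j}u_j$ is the expectation of $\bar h'-\bar h_j$ clipped to this interval. Put $f_j^*=c_{\omega_j}+6\lambda\chi_{\omega_j}u_j$.

Fix a data point $x$. If $x$ has not stopped by step $i\ge1$, then (12) gives $2^i\nu(x)\le1.4$. In that case $|f^*(x)|\ge0.3$, and all of $\bar h_1(x),\dots,\bar h_K(x)$ have the sign of $f^*(x)$. There are two cases.

* *The point never stops.* The sum in (11) is $(1-2^{-K})\,\mathrm{sign}f^*(x)$, and $\nu(x)\le1.4\cdot2^{-K}$. The error is at most $2^{-K}\le1/n$.
* *The point stops at $j$.* Then $2^j\nu(x)\le2.8$, which is trivial for $j=1$. So (12) gives $|\bar h_j(x)-f^*(x)|\le3\lambda2^{-j}$, and $2^j(1-|\bar h_j(x)|)\in[4/3,2.85]$. The clipping in $c_{\omega_j}(x)$ is therefore inactive, and $\sum_{i\le K}2^{-i}c_{\omega_i}(x)=\bar h_j(x)$. By (12) for $\bar h'$, the clipping of $\bar h'(x)-\bar h_j(x)$ is active with probability at most $1/(2n)$, and it changes the value by at most $2$. Hence $6\lambda2^{-j}u_j(x)$ is within $1/n$ of $f^*(x)-\bar h_j(x)$.

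This proves (11).

*The algorithm.* By (11), Lemma 1 applies to $\mathcal F_1,\dots,\mathcal F_K$ with weights $2^{-j}$ and tolerance $\eta+1/n$. It gives $b_1,\dots,b_K$ with
$$\Big\|b-\sum_j2^{-j}b_j\Big\|\le\eta+\frac3n,\qquad\mathrm{dist}(b_j,\Phi_d(\mathcal F_j))\lesssim\frac k{\epsilon n}.$$
For each $j$, select a tuple $\omega$ of length $j$ and a point $b'\in\mathcal N$ using the score
$$\|b_j-\Phi_d(c_\omega)-6\lambda b'\|+\mathrm{dist}\big(b',\Phi_d(\chi_\omega\cdot\mathrm{conv}\,\mathcal G_\omega)\big),$$
which has sensitivity $4/n$. The selected score is $\lesssim(2^j\ln|\mathcal G|+k)/(\epsilon n)$.

Run Lemma 6 with the class $\mathcal G_\omega$, the target $b'$ and the weight function $\chi_\omega(x)v(z)$, obtaining $u$. By (10), $f_j=c_\omega+6\lambda\chi_\omega u$ is an RC, and
$$\|\Phi_d(f_j)-b_j\|\lesssim\frac{2^j\ln|\mathcal G|+k^6}{\epsilon n}.$$
The output $f=\sum_j2^{-j}f_j$ is an RC, and summing these errors gives (8). □

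#### Step 5: from finite classes to a prior

*Proof of Theorem 1.* Fix $\mathtt Q$ with $\mathtt{KL}[\mathtt Q\|\mathtt P]\le D$ and $\|\Phi_d(G_{\mathtt Q})-b\|\le\eta+1/n$. Let $\ell=\ln(d\mathtt Q/d\mathtt P)$. The negative part of $\ell$ has $\mathtt Q$-mean at most $1/e$, so its positive part has $\mathtt Q$-mean at most $D+1$.

Order the classifiers by decreasing $\ell$, splitting ties proportionally. Let $\mathtt Q_j$ be the normalized part of $\mathtt Q$ between the cumulative masses $2^{-j}$ and $2^{1-j}$, so that $\mathtt Q=\sum_{j\ge1}2^{-j}\mathtt Q_j$. Markov's inequality gives $\ell\le2^j(D+1)$ almost surely under $\mathtt Q_j$. Since $\mathtt Q_j\le2^j\mathtt Q$,
$$d\mathtt Q_j/d\mathtt P\le C_j:=\exp(2^j(D+2)).$$

Let $K=\lceil\log_2(2n)\rceil$ and $n_0=\lceil8n^2\ln(8nK/\delta)\rceil$. For $j\le K$, the algorithm forms a class $\mathcal G_j$ from $\lceil2n_0C_j\rceil$ independent draws from $\mathtt P$. This does not use $d$, and $\ln|\mathcal G_j|\lesssim2^j(D+1)$.

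For the analysis, apply rejection sampling to these draws. Each is accepted with probability $1/C_j$, and the accepted ones are independent with law $\mathtt Q_j$. By the Chernoff and Hoeffding bounds, w.h.p. at least $n_0$ are accepted for every $j$, and their average is within $1/n$ of $G_{\mathtt Q_j}$ at all data points. The slices with $j>K$ have total mass at most $1/n$. Hence
$$\mathrm{dist}\Big(b,\sum_{j\le K}2^{-j}\Phi_d(\mathrm{conv}\,\mathcal G_j)\Big)\le\eta+\frac3n.$$

Lemma 1 splits $b$ into targets $b_j$. Lemma 7 then gives RCs $f_j$ with
$$\|\Phi_d(f_j)-b_j\|\lesssim\frac{2^j(D+1)+k^6}{\epsilon n}.$$
The RC $f=\sum_{j\le K}2^{-j}f_j$ satisfies (1). The data are accessed only through $\lesssim1$ exponential mechanisms, so the algorithm is $\epsilon$-DP by composition. □

### *Appendix B.2. Proof of Theorem 2*

*Proof.* We change only the call to Lemma 5 inside Lemma 6, and we divide $\delta_0$ among the $\lesssim1$ such calls. Let $T=|O_l|$. For each $i\in O_l$, select $w_i\in\mathcal G$ using the score $\|\Phi_d(w_i)-\phi_i\|_\infty$ and the privacy level of Theorem 6(c). Take $\mathcal V_l=\{w\}$.

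W.h.p. every entry of $\Phi_d(w)-\phi^{(l)}$ has modulus
$$\lesssim\eta'+\frac{\sqrt{T\ln(1/\delta_0)}\,(\ln|\mathcal G|+1)}{\epsilon n}.$$
For the maximum norm, $\|\cdot\|_\star$ is at most $\sqrt T$ times the largest entry. This gives the bound on $\|E^{(l)}\|_\star$ used in Lemma 6, with an additional factor $\sqrt{\ln(1/\delta_0)}$.

The class $\mathcal W$ is now a singleton, so the final selection in Lemma 6 is unnecessary. That selection was the only source of the term $k^6$. Steps 4 and 5 then apply with $k^2$ in its place. □

### *Appendix B.3. Proof of Theorem 3*

*Proof.* Let $\alpha_0$ be the right side of (2), and let $\epsilon_0=\min\{\epsilon,\sqrt{(D+k^6)/m}\}$. Then
$$\epsilon_0\le\alpha_0,\qquad\frac{D+k^6}{\epsilon_0m}\le\alpha_0 .$$
The algorithm has three stages, each $\epsilon_0/3$-DP. For the analysis, fix $G^*\in\mathcal K_D$ with $F(G^*)\le\Delta$ and risk within $1/n$ of the infimum.

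*Stage 1: group masses.* Let $p_g=\mathbb P\{Z\in A_g\}$. Add Laplace noise of scale $3k/(\epsilon_0n)$ to each empirical frequency, and let $\tilde p_g$ be the maximum of the result and $p$. Theorem 7, the Laplace tail bound and the inequality $np\ge m/k$ give w.h.p.
$$|\tilde p_g-p_g|\lesssim\epsilon_0p_g+\frac k{\epsilon_0n}\lesssim\alpha_0p_g .$$
We may assume that this bound is at most $p_g/2$. Otherwise $1\lesssim\alpha_0$, and the claim is trivial because every RC is 2-optimal.

Equip $\mathbb R\times\mathbb R^k$ with the maximum of the absolute value and the norm of the regime. This is an absolute norm. Define
$$v(z)=\frac mn\Big(y,\ \frac{\mathbf 1\{z\in A_1\}}{\tilde p_1},\dots,\frac{\mathbf 1\{z\in A_k\}}{\tilde p_k}\Big),\qquad\Theta(f)=\big(1-2R(f),\rho_1(f),\dots,\rho_k(f)\big).$$
In both regimes $\|v(z)\|\le1$.

Apply Theorem 7 to the functions $yf(x)$ and $f(x)\mathbf 1\{z\in A_g\}$, and combine it with the bound on $\tilde p_g$. For an explicit $\alpha_1\lesssim\alpha_0$, w.h.p.
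$$\Big\|\frac nm\Phi_d(f)-\Theta(f)\Big\|\le\alpha_1.\tag{13}$$
This holds both for the fixed function $f=G^*$ and for the final output, since the whole algorithm is $\epsilon_0$-DP.

*Stage 2: the target.* Take a $1/n$-net of the unit ball. List its points $b=(b_0,b')$ that satisfy
$$\Gamma\Big(\frac nmb'\Big)\le\Delta+\alpha_1+\frac1m$$
in order of decreasing $b_0$. Run Theorem 6(b) with the scores $\mathrm{dist}(b,\Phi_d(\mathcal K_D))$ and threshold $1/n$.

By (13), the net point $b^*$ nearest to $\Phi_d(G^*)$ is in the list, and its score is at most $1/n$. The selected point $b$ therefore satisfies
$$b_0\ge b_0^*,\qquad\mathrm{dist}(b,\Phi_d(\mathcal K_D))\lesssim\frac k{\epsilon_0n}.$$

*Stage 3: imitation.* Theorem 1, in dimension $k+1$, returns an RC $f$ with $\|\Phi_d(f)-b\|\lesssim(D+k^6)/(\epsilon_0n)$. By (13), $\|\Theta(f)-\frac nmb\|\le\alpha_2$ for some $\alpha_2\lesssim\alpha_0$. Consequently
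$$F(f)\le\Delta+\alpha_1+\frac1m+\alpha_2,$$
$$1-2R(f)\ge\frac nmb_0^*-\alpha_2\ge1-2R(G^*)-\alpha_1-\frac1m-\alpha_2 .$$
Since $1/n\le1/m\le\alpha_0$, this proves (2). □

### *Appendix B.4. Proof of Theorem 4*

*Proof.* Assume $\alpha\le1/24$ and put $\beta=24\alpha$. Let $\mathcal X=\{x_0\}\cup(\{1,\dots,V\}\times\{\pm1\})$. For $\theta\in\{\pm1\}^V$ define $h_\theta(x_0)=1$ and $h_\theta(i,\sigma)=\sigma\theta_i$.

Call group 1 *hard* in the case of $F_W$, and the first $k/2$ groups in the case of $F_A$. Let $\pi$ be $p$ times the number of hard groups, so $\pi\le\min\{m/n,1/4\}$. Define $P_\theta$ as follows.

* With probability $1/2$, $y=-1$, $s=1$, and $x$ is a uniform pair $(i,\sigma)$.
* With probability $\pi$, $y=+1$, $s$ is a uniform hard group, and $x=(i,\sigma)$ with probability $(1+\beta\sigma\theta_i)/(2V)$.
* Otherwise $y=+1$, $s$ is uniform among the other groups, and $x=x_0$.

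Every event $A_g$ has probability at least $p$.

For an RC $f$, let $t$ be $f(x_0)$ minus the average of $f$ over the pairs, and let
$$C_\theta=\frac1{2V}\sum_i\theta_i\big(f(i,1)-f(i,-1)\big)\le1 .$$
A direct computation gives
$$1-2R(f)=(\tfrac12-\pi)\,t+\pi\beta C_\theta,\qquad F(f)=c_0|t-\beta C_\theta|,$$
with $c_0=1/2$ for $F_W$ and $c_0=1/4$ for $F_A$. The classifier $h_\theta$ has $t=C_\theta=1$, so it is feasible for $\Delta=c_0(1-\beta)$.

If $f$ is $\alpha$-optimal, the risk condition gives $t\ge1-8\alpha$, and the fairness condition gives $t-\beta C_\theta\le1-\beta+4\alpha$. Together they imply $C_\theta\ge1/2$. By Hoeffding's inequality, a fixed $f$ satisfies this for at most a fraction $e^{-V/8}$ of the indices $\theta$.

Let $P_0$ be the distribution obtained by setting $\beta=0$. Then $\mathrm{TV}(P_\theta,P_0)=\pi\beta/2$ and $\mathtt{KL}[P_\theta\|P_0]\le\pi\beta^2$. Theorem 8 with $\kappa=V/8$ gives $\epsilon m\alpha\ge cV$ and $m\alpha^2\ge cV$. □

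### *Appendix B.5. Proof of Theorem 5*

The fairness constraint will force a GC to solve many selection problems at once. Their costs add under pure DP, as in the direct-sum bounds of [27].

*Proof.* Assume $\alpha\le1/64$. Put $\beta=8\alpha$ and $T=\lfloor\min\{k/128,(64\alpha)^{-2}\}\rfloor\ge1$.

We need a Kashin-type embedding [28]: a matrix $\Sigma\in\{\pm1\}^{k\times T}$, with rows in opposite pairs, such that
$$\frac1k\|\Sigma u\|_1\ge\frac14\|u\|_2\qquad\text{for all }u.\tag{14}$$
To obtain it, draw $k/2$ independent uniform rows $\Sigma_g$ and append their negatives. For a unit vector $u$, Khintchine's inequality gives $\mathbb E|\langle\Sigma_g,u\rangle|\ge1/\sqrt3$. By symmetrization and contraction, the expected supremum over $u$ of this mean minus its empirical version is at most $2\sqrt{2T/k}\le1/4$. So some realization satisfies (14).

Split the $N$ coordinates into $T$ blocks, each of size at least $\sqrt N$. Let $\theta=\{\theta_1,\dots,\theta_T\}$ contain one coordinate from each block. Under $P_\theta$, the variables $s$ and $y$ are independent and uniform, and $x$ is drawn as follows.

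* Given $y=+1$ and $s=g$, the coordinates are independent. Those in block $i$ have mean $(\Sigma_{gi}-\bar\Sigma_g)/2$, where $\bar\Sigma_g$ is the average of row $g$.
* Given $y=-1$, with probability $1-\beta$ all coordinates equal $-1$. With probability $\beta$, they equal $-1$ on $\theta$ and $+1$ elsewhere.

Let $q_i$ be the mass that $\mathtt Q$ gives to block $i$, and let $\bar q=(1/T,\dots,1/T)$. Then $\rho(G_{\mathtt Q})=\Sigma(q-\bar q)/2$, and its entries average to zero. Hence, using (14),
$$R(G_{\mathtt Q})=\frac14+\frac\beta2\big(1-\mathtt Q(\theta)\big),\qquad F_A(G_{\mathtt Q})=\frac{\|\Sigma(q-\bar q)\|_1}{4k}\ge\frac{\|q-\bar q\|_1}{16\sqrt T}.$$
The uniform posterior on $\theta$ is exactly fair and has risk $1/4$. An $\alpha$-optimal GC must therefore have $\mathtt Q(\theta)\ge3/4$ and $\|q-\bar q\|_1\le1/4$. Since $\mathtt Q(\theta_i)\le q_i$, it follows that
$$\sum_i\min\{\mathtt Q(\theta_i),1/T\}\ge\frac34-\frac14=\frac12 .$$
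So at least $T/4$ of the coordinates $\theta_i$ have mass at least $1/(4T)$.

A fixed $\mathtt Q$ has at most $4T$ coordinates of such mass. By a union bound over their subsets, it is acceptable for at most a fraction
$$2^{4T}N^{-T/8}\le e^{-TD/16}$$
of the indices $\theta$.

Every $P_\theta$ is within total variation $\beta/2$ of the distribution obtained by setting $\beta=0$. The first conclusion of Theorem 8, which uses only total variation, gives $\epsilon n\alpha\ge TD/512$. Substituting the value of $T$ and $m=n/2$ proves the theorem. □
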